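\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\be}{\boldsymbol e}
\newcommand{\ff}{\boldsymbol f}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\T}{\mathrm T}
\newcommand{\ran}{\mathcal R}
\newcommand{\nul}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Cyclic symmetry of the inner sweep and the worst-case rate of right preconditioned RRGMRES for least squares problems}
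\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Range restricted GMRES (RRGMRES) with the NR-SSOR right preconditioner is known to solve rank-deficient and inconsistent least squares problems. The preconditioner relaxes the columns forwards and then backwards, which makes the preconditioned matrix symmetric. Convergence does not require this symmetry, so one may ask which other orders are as fast.

In this paper, we study this question in exact arithmetic for matrices whose columns form $p\ge2$ groups, with orthogonal columns within each group. A sweep is any fixed finite sequence of relaxations, with parameters in $(0,2)$, that visits every group. We prove that each sweep has an exponent $\gamma\in[1,2)$ such that the worst-case number of GMRES or RRGMRES iterations, over all dimensions, is of exact order $\kappa^\gamma\log(1/\varepsilon)$ for large $\kappa$. Here $\kappa$ is the condition number after column scaling and $\varepsilon\le1/2$ is the tolerance.

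Our main result is a classification. Let $p\ge3$, and let the parameters be all equal to $1$ or all different from $1$. Then $\gamma=1$, as for NR-SSOR, if and only if the sweep, written on a circle with consecutive visits to a group merged, is its own mirror image. Neither hypothesis can be dropped. For unit parameters, we also find the smallest exponent attainable with a given number of relaxations.
\end{abstract}

{\bf Key words.} GMRES; RRGMRES; Right preconditioning; NR-SSOR; Least squares problems; Products of projections; Palindromes

\section{Introduction}

Consider the least squares problem
\begin{equation}\label{ls}
\min_{\bx\in\R^n}\|\bb-A\bx\|,
\end{equation}
where $A\in\R^{m\times n}$ has any rank, $\bb$ need not lie in the range $\ran(A)$, and $\|\cdot\|$ is the Euclidean norm. The method of Hayami, Yin and Ito \cite{HYI} applies GMRES \cite{SS} to $AB\bz=\bb$ and sets $\bx=B\bz$. Starting from zero, its $k$th residual is the shortest vector of the form
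\begin{equation}\label{poly}
\br_k=\varphi(AB)\bb,\qquad \varphi(0)=1,
\end{equation}
where $\varphi$ is a real polynomial of degree at most $k$. RRGMRES \cite{CLR} allows degree $k+1$, but also requires $\varphi'(0)=0$. If $\ran(AB)=\ran((AB)^\T)=\ran(A)$, both methods solve (\ref{ls}) for every $\bb$ \cite{BW,CLR}.

Sugihara and Hayami \cite{SH} obtain such a $B$ from NR-SSOR inner iterations, that is, from SSOR on the normal equations \cite{MH}. They prove that $B=CA^\T$ with $C$ symmetric positive definite. The symmetry comes from relaxing the columns once forwards and once backwards, with the same parameter. However, the range condition holds for any order that visits every column (Section~\ref{sec:sweep}). The backward pass is therefore not needed for convergence. This raises the question: \emph{which inner sweeps converge as fast as NR-SSOR?}

Earlier work gives sufficient conditions. Bj\"orck and Elfving \cite{BE} accelerated symmetric sweeps by conjugate gradients. Hegland and Rieger \cite{HR} built a Krylov method on an arbitrary block Kaczmarz sweep, but their convergence bound assumes a symmetric operator. Chebyshev acceleration for two factors is studied in \cite{ZC}. For longer products of projections, the numerical range lies in a Stolz domain (see \cite{BS}), and Swartworth et al.\ \cite{SNWKJ} found the union of these numerical ranges for a given number of factors. Such regions do not distinguish one order of repeated factors from another. Words that are products of two palindromes appear in the work of Hillar and Johnson \cite{HJ} on eigenvalues of products of positive definite matrices. We know of no earlier necessary condition for Krylov acceleration that covers general sweeps.

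In this paper, we assume that the columns of $A$ form $p\ge2$ groups, orthogonal within each group, and we work in exact arithmetic. Let $\kappa$ bound the condition number of the column-scaled matrix. We first show that each fixed sweep has a worst-case iteration count of exact order $\kappa^\gamma\log(1/\varepsilon)$, where $\gamma$ is given by a semidefinite program (Theorem~\ref{thm:rate}). Our main result is Theorem~\ref{thm:class}. If $p\ge3$ and the relaxation parameters are all equal to $1$ or all different from $1$, then $\gamma=1$ exactly for the sweeps that are symmetric up to merging and rotation. In the worst case, every other such sweep is slower by a power of $\kappa$ than NR-SSOR, and even than diagonal scaling. This holds however long the sweep is, and however slight its asymmetry.

Section~\ref{sec:sweep} defines the sweeps. Section~\ref{sec:angle} associates an angle with each of them, and Section~\ref{sec:rate} derives the iteration count from this angle. Section~\ref{sec:class} proves the classification. Section~\ref{sec:short} treats sweeps shorter than NR-SSOR, and Section~\ref{sec:end} concludes. Appendices \ref{app:poly} and \ref{app:ind} prove an approximation lemma and the linear independence lemma on which the classification rests.

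\section{General NR-SOR sweeps as right preconditioners}\label{sec:sweep}

\subsection{Sweeps}

Let $A=[A_1,\dots,A_p]$, $p\ge2$, where each $A_j$ has at least one column and its columns are nonzero and mutually orthogonal. Multicolour orderings of sparse matrices have this form, and single columns may also be used as groups. Put
\[
D_j=A_j^\T A_j,\qquad D={\rm diag}(A^\T A),\qquad P_j=A_jD_j^{-1}A_j^\T .
\]
Then $P_j$ is the orthogonal projector onto $\ran(A_j)$, and $AD^{-1}A^\T=\sum_jP_j$.

A \emph{sweep} is a sequence
\[
w=\big((j_1,\omega_1),\dots,(j_N,\omega_N)\big),\qquad 0<\omega_t<2,
\]
in which each of the groups $1,\dots,p$ occurs among the $j_t$. It defines $\bz=B\bc$ as follows, where $\bz_j$ is the part of $\bz$ belonging to $A_j$.

\medskip\noindent
{\bf Algorithm 1: NR-SOR sweep}\\
Set $\bz:={\bf0}$, $\br:=\bc$.\\
For $t=1,\dots,N$ do\\
\hspace*{5mm}$\bd:=\omega_tD_{j_t}^{-1}A_{j_t}^\T\br$, \quad $\bz_{j_t}:=\bz_{j_t}+\bd$, \quad $\br:=\br-A_{j_t}\bd$\\
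End do
\medskip

The order $1,\dots,p,p,\dots,1$ with a constant parameter is the NR-SSOR of \cite{SH}. Using $\ell$ inner iterations means repeating $w$ $\ell$ times. Since $\br=\bc-A\bz$ throughout,
\begin{equation}\label{S}
AB=S:=I-T,\qquad T=(I-\omega_NP_{j_N})\cdots(I-\omega_1P_{j_1}).
\end{equation}

\begin{definition}
Write $w$ on a circle. Replace each maximal run of steps on the same group by one step on that group, with the parameter $\omega$ given by $1-\omega=\prod(1-\omega_t)$ over the run. The result is the \emph{reduced form} of $w$. We call $w$ \emph{cyclically symmetric} if its reduced form, read backwards with its parameters, is a rotation of itself.
\end{definition}

NR-SSOR is cyclically symmetric for all $\omega$ and $\ell$. So is the order $1,\dots,p,p-1,\dots,2$ with a constant parameter, although its matrix $AB$ need not be symmetric.

\subsection{Application to least squares problems}

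From now on, $c$ and $C$ denote positive constants that depend only on $w$ and may change from line to line. For a sequence $u=(\bu_1,\dots,\bu_N)$ of complex vectors, put $\bh_t=\bu_1+\dots+\bu_t$, $\bh_0={\bf0}$, and
\[
F(u)=\sum_t\Big(\frac{\|\bu_t\|^2}{\omega_t}+\bh_{t-1}^*\bu_t\Big),\qquad
E(u)=\sum_t\Big(\frac1{\omega_t}-\frac12\Big)\|\bu_t\|^2 .
\]
The form $E$ is positive definite, and
\begin{equation}\label{reF}
\re F=E+\tfrac12\|\bh_N\|^2,\qquad |F|+\|\bh_N\|^2\le CE .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $P_1,\dots,P_p$ be any orthogonal projectors on $\C^d$, and define $S$ by {\rm(\ref{S})}. Define the steps of $\bx\in\C^d$ by $\bu_t=\omega_tP_{j_t}(\bx-\bh_{t-1})$. Then
\[
S\bx=\bh_N,\qquad \bx^*S\bx=F(u),\qquad E(u)\ge c\sum_j\|P_j\bx\|^2 .
\]
In particular, $S$ vanishes on $\bigcap_j\nul(P_j)$ and maps its orthogonal complement bijectively onto itself.
\end{lemma}

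\begin{proof}
The first $t$ factors of $T$ send $\bx$ to $\bx-\bh_t$, so $S\bx=\bh_N$. Summing $(\bx-\bh_{t-1})^*\bu_t=\|\bu_t\|^2/\omega_t$ gives the second identity. The inequality follows from $P_{j_t}\bx=\bu_t/\omega_t+P_{j_t}\bh_{t-1}$, since every group occurs. Finally, $\ran(S)\subset\sum_j\ran(P_j)$, and $S\bx={\bf0}$ forces $E=0$ by (\ref{reF}).
\end{proof}

The last assertion is classical for Kaczmarz sweeps \cite{Ta}. It gives $\ran(AB)=\ran((AB)^\T)=\ran(A)$, so GMRES and RRGMRES solve (\ref{ls}) with every sweep. If $\br_*$ is the least squares residual, then $\br_k-\br_*=\varphi(S)(\bb-\br_*)$, and both methods minimize the norm of this vector over their polynomials. For either method, define the worst-case error
\[
e_k(w,\kappa)=\sup\frac{\|\br_k-\br_*\|}{\|\bb-\br_*\|}.
\]
The supremum is over all dimensions, all $\bb\ne\br_*$, and all $A$ with $p$ groups as above such that the ratio of the extreme nonzero singular values of $AD^{-1/2}$ is at most $\kappa$.

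\section{Limit cycles and the angle of a sweep}\label{sec:angle}

A \emph{configuration} consists of orthogonal projectors $Q_1,\dots,Q_p$ on some $\C^d$, with $\bigcap_j\nul(Q_j)=\{{\bf0}\}$, and vectors $\ff_j\in\ran(Q_j)$. Apply the sweep to the affine subspaces $\{\by:Q_j\by=\ff_j\}$:
\begin{equation}\label{cycle}
\bu_t=\omega_t(\ff_{j_t}-Q_{j_t}\by_{t-1}),\qquad \by_t=\by_{t-1}+\bu_t .
\end{equation}
By Lemma~\ref{lem:energy}, exactly one solution has $\by_N=\by_0$. We call it the \emph{cycle}, and put
\[
\bz_j=\sum_{t:\,j_t=j}\bu_t,\qquad \chi_w=\sum_j\ff_j^*\bz_j .
\]
Substituting $\ff_{j_t}=\bu_t/\omega_t+Q_{j_t}(\by_0+\bh_{t-1})$ and using $\bh_N={\bf0}$ gives $\chi_w=F(u)$. Hence $\re\chi_w=E(u)>0$, unless the affine subspaces have a common point, in which case $u=0$. For $d=1$, the imaginary part of $\chi_w$ is twice the signed area enclosed by the cycle.

\begin{definition}
The \emph{angle} $\theta(w)$ is the supremum of $|\arg\chi_w|$ over all configurations with $\chi_w\ne0$. The \emph{exponent} of $w$ is
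\[
\gamma(w)=\frac{\pi}{\pi-\theta(w)} .
\]
\end{definition}

Such configurations exist: take $d=1$, $Q_j=1$, $\ff_j=j$. Rotating $w$ or merging a run leaves every $\bz_j$ unchanged. Repeating $w$ $\ell$ times multiplies every $\bz_j$ by $\ell$. None of these operations changes the angle.

Call a sequence $u$ \emph{closed} if $\bh_N={\bf0}$, and \emph{admissible} if
\begin{equation}\label{adm}
\bu_r^*\Big(\frac{\bu_t}{\omega_t}+\bh_{t-1}\Big)=\bu_r^*\Big(\frac{\bu_s}{\omega_s}+\bh_{s-1}\Big)
\qquad\text{whenever } j_r=j_s=j_t .
\end{equation}
The steps in Lemma~\ref{lem:energy} are admissible, since both sides equal $\bu_r^*\bx$. The steps of a cycle are admissible for the same reason, with $\ff_{j_r}-\by_0$ in place of $\bx$.

\begin{lemma}\label{lem:angle}
Let $\theta=\theta(w)$. Then $\tan\theta$ is the maximum of $|\im F|/E$ over nonzero closed admissible sequences. In particular, $\theta<\pi/2$, and some configuration has $\arg\chi_w=\theta$. Moreover, there is $\beta\in(0,1/2]$ such that every nonzero admissible sequence satisfies
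\begin{equation}\label{loj}
\frac{|\im F|}{E}\le\tan\theta+C\Big(\frac{\|\bh_N\|^2}{E}\Big)^\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be nonzero, closed and admissible. In the span of the $\bu_t$, let $Q_j$ project onto the span of those with $j_t=j$. By (\ref{adm}), the vector $\ff_j=\bu_t/\omega_t+Q_j\bh_{t-1}$ is the same for all such $t$. This defines a configuration whose cycle is $\by_t=\bh_t$. Thus $\tan\theta$ is the supremum of the stated ratio.

The quantities $F$, $E$, $\|\bh_N\|^2$ and the conditions (\ref{adm}) are linear in the Gram matrix $(\bu_s^*\bu_t)$. The Gram matrices of admissible sequences with $E=1$ therefore form a compact semialgebraic set, and the supremum is attained. Complex conjugation of the configuration changes the sign of $\arg\chi_w$.

We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^l$ is at most a constant times $|f|$ for some integer $l\ge1$. Take $f=\|\bh_N\|^2$ and $g=\max(0,|\im F|-\tan\theta)$. Since $g$ is bounded, we may assume $l\ge2$. This proves (\ref{loj}).
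\end{proof}

Thus $\tan\theta(w)$ is the value of a semidefinite program of order $N$. The use of Gram matrices is borrowed from performance estimation in optimization \cite{DT}.

Next, we turn a cycle into a small eigenvalue. Given a configuration, let $P_j$ be the orthogonal projector in $\C^{1+d}$ onto $\{(\ff_j^*\bv,\bv):\bv\in\ran(Q_j)\}$. Explicitly,
\begin{equation}\label{lift}
P_j=\begin{bmatrix}0&0\\0&Q_j\end{bmatrix}
+\frac1{1+\|\ff_j\|^2}\begin{bmatrix}\|\ff_j\|^2&\ff_j^*\\ \ff_j&-\ff_j\ff_j^*\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:eig}
Fix the $Q_j$, and let $\tau=\max_j\|\ff_j\|$ be small. The matrix $S$ formed from {\rm(\ref{lift})} has exactly one eigenvalue $\Lambda$ in a fixed disc about $0$. It is simple, depends real-analytically on the $\ff_j$, and satisfies
\[
\Lambda=\chi_w+O(\tau^4).
\]
It has an eigenvector whose steps are $(0,\bu_t)+O(\tau^2)$, where the $\bu_t$ are the steps of the cycle.
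\end{lemma}

\begin{proof}
At $\tau=0$ we have $S=0\oplus S_0$, with $S_0$ nonsingular by Lemma~\ref{lem:energy}. This gives the simple analytic eigenvalue, with an eigenvector $\bx=(1,\bv)$, $\bv=O(\tau)$.

Write the image of $\bx$ under the first $t$ factors of $T$ as $(\xi_t,-\by_t')$. Then $\xi_t=1+O(\tau^2)$ and $\by_t'=O(\tau)$. By (\ref{lift}), the $t$th step is $(\ff_{j_t}^*\bu_t',\bu_t')$, where
\[
\bu_t'=\omega_t(\ff_{j_t}-Q_{j_t}\by_{t-1}')+O(\tau^3),\qquad \by_t'=\by_{t-1}'+\bu_t' .
\]
The equation $S\bx=\Lambda\bx$ gives $\Lambda=\sum_t\ff_{j_t}^*\bu_t'=O(\tau^2)$ and $\by_N'-\by_0'=\Lambda\bv=O(\tau^3)$. So the equations for the cycle hold up to $O(\tau^3)$. Since $S_0$ is nonsingular, $\bu_t'=\bu_t+O(\tau^3)$, and both claims follow.
\end{proof}

Let $\tilde w$ be $w$ read backwards. Reversal replaces $S$ by $S^*$, and $\chi_w$ is homogeneous of degree two in the $\ff_j$. Hence Lemma~\ref{lem:eig} gives
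\begin{equation}\label{rev}
\chi_{\tilde w}=\overline{\chi_w}.
\end{equation}

\section{Convergence theory for an arbitrary sweep}\label{sec:rate}

The passage from the angle to the iteration count uses the following lemma, proved in Appendix~\ref{app:poly}. The link between a corner and a fractional power of the condition number is classical potential theory; see \cite{CEMMU} for recent sharp GMRES bounds in terms of an angular gap. Here we also need curved boundaries. We write $z=\xi+i\eta$.

\begin{lemma}\label{lem:poly}
Let $0\le\theta<\pi/2$ and $\alpha=\pi/(2\pi-2\theta)$. The following hold for all $k\ge1$ and all sufficiently small $\delta>0$, with positive constants $a,a'$ independent of $k$ and $\delta$.
\begin{enumerate}
\item Fix $L>0$ and $0<\beta\le1/2$, and let
\[
K_\delta=\{\delta\le\xi\le2,\ |\eta|\le\xi\tan\theta+L\xi^{1+\beta}\}.
\]
Some real polynomial $\varphi$ of degree at most $k$ has $\varphi(0)=1$ and $\max_{K_\delta}|\varphi|\le12\exp(-ak\delta^\alpha)$.
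\item Fix $L\ge0$ and $\rho>0$ with $2L\rho\le\tan\theta$, and let
\[
\Omega_\rho=\{0\le\xi\le\rho,\ |\eta|\le\xi\tan\theta-L\xi^2\}.
\]
Every polynomial $\varphi$ of degree at most $k$ with $\varphi(0)=1$ has $\max_{\delta+\Omega_\rho}|\varphi|\ge\exp(-a'k\delta^\alpha)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:rate}
Let $w$ be a sweep on $p\ge2$ groups, and let $\gamma=\gamma(w)\in[1,2)$. There are $c,C,\kappa_0>0$, depending only on $w$, such that for both GMRES and RRGMRES
\[
\exp(-Ck\kappa^{-\gamma})\le e_k(w,\kappa)\le C\exp(-ck\kappa^{-\gamma})
\qquad(k\ge1,\ \kappa\ge\kappa_0).
\]
Thus, for $0<\varepsilon\le1/2$, the least $k$ with $e_k\le\varepsilon$ is of exact order $\kappa^\gamma\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $\theta=\theta(w)$, so that $\alpha=\gamma/2$ in Lemma~\ref{lem:poly}.

\emph{Upper bound.} Let $V$ be the complexification of $\ran(A)$, and let $X$ be the inverse of $S$ on $V$. By Lemma~\ref{lem:energy}, each point of the numerical range $W(X)$ has the form $\overline F/\|\bh_N\|^2$, computed from the steps of some nonzero $\bx\in V$. By (\ref{reF}), its real part is at least $1/2$, and its reciprocal $z=\xi+i\eta$ satisfies
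\[
c\,\frac{\|\bh_N\|^2}{E}\le\xi\le2,\qquad \frac{|\eta|}{\xi}\le\frac{|\im F|}{E}.
\]
Hence $|\eta|\le\xi\tan\theta+C\xi^{1+\beta}$ by (\ref{loj}).

The largest eigenvalue of $\sum_jP_j$ is at least $1$, so its smallest eigenvalue on $V$ is at least $\kappa^{-2}$. Thus $E\ge c\kappa^{-2}\|\bx\|^2$. Also $E\le\re F\le\|\bx\|\|\bh_N\|$. Together these give $\|\bh_N\|^2/E\ge c\kappa^{-2}$. Therefore $z\in K_\delta$ with $\delta=c\kappa^{-2}$.

The theorem of Crouzeix and Palencia \cite{CP} states that $\|f(X)\|\le(1+\sqrt2)\max_{W(X)}|f|$ for $f$ analytic near $W(X)$. With $f(\zeta)=\varphi(1/\zeta)$, it gives
\[
\|\varphi(S|_V)\|\le(1+\sqrt2)\max_{K_\delta}|\varphi| .
\]
Part 1 of Lemma~\ref{lem:poly} proves the bound for GMRES. For RRGMRES, take $\varphi$ of degree at most $\lfloor(k+1)/2\rfloor$ and use $2\varphi-\varphi^2$, which has value $1$ and derivative $0$ at the origin.

\emph{Lower bound.} Choose a configuration with $\chi:=\chi_w\ne0$ and $\arg\chi=\theta$. If $\theta=0$, choose a real one. For small $t_1,t_2\ge0$, form the configuration
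\[
\hat Q_j=Q_j\oplus\overline{Q_j},\qquad \hat\ff_j=(\sqrt{t_1}\,\ff_j,\ \sqrt{t_2}\,\overline{\ff_j}),
\]
and lift it by (\ref{lift}). Changing the sign of either square root is a unitary similarity. So the eigenvalue in Lemma~\ref{lem:eig} is analytic in $(t_1,t_2)$ near zero, and
\[
\Lambda=t_1\chi+t_2\overline\chi+O(t_1^2+t_2^2).
\]
If $\theta>0$, the inverse function theorem solves $\Lambda=z$ for small $z$, with
\[
t_{1,2}=\frac1{2|\chi|}\Big(\frac{\xi}{\cos\theta}\pm\frac{\eta}{\sin\theta}\Big)+O(|z|^2).
\]
Hence, for $L$ large and $\rho$ small with $4L\rho\le\tan\theta$, each $z\in\Omega_{2\rho}$ is attained with $t_1,t_2\ge0$ and $t_1+t_2\ge c\xi$. If $\theta=0$, the same holds with $L=0$ and $t_2=0$, because $\Lambda$ is then real.

The form $\sum_j\|\zeta\ff_j+Q_j\bv\|^2$ in $(\zeta,\bv)$ is positive definite, since the affine subspaces have no common point. The matrix $J_j=[\hat\ff_j,\hat Q_j]$ satisfies $J_jP_j=J_j$ and $\|J_j\|^2\le2$. Thus, for $\bx=(\zeta,\bv_1,\bv_2)$,
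\[
2\sum_j\|P_j\bx\|^2\ge\sum_j\|J_j\bx\|^2\ge c\big((t_1+t_2)|\zeta|^2+\|\bv_1\|^2+\|\bv_2\|^2\big).
\]
For $\delta\le\rho$, the set $K=\delta+\Omega_\rho$ lies in $\Omega_{2\rho}$. We conclude that each $z\in K$ is an eigenvalue of $S$ for some projectors with $\sum_jP_j\succeq c\delta I$.

We choose the right-hand side as in \cite{GG}. Let $\varphi_*$ minimize $\max_K|\varphi|$ over real polynomials of degree at most $k+1$ with $\varphi(0)=1$, and let $M$ be the minimum. The origin lies in the convex hull of the vectors
\[
\big(\re\,\overline{\varphi_*(z)}z^l\big)_{l=1}^{k+1},\qquad z\in K,\quad|\varphi_*(z)|=M,
\]
since otherwise a separating direction would lower the maximum. So there are finitely many such points $z_i$, and weights $\lambda_i>0$ with sum $1$, for which every competing $\varphi$ satisfies
\[
\sum_i\lambda_i|\varphi(z_i)|^2=M^2+\sum_i\lambda_i|(\varphi-\varphi_*)(z_i)|^2\ge M^2 .
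\]
Take the direct sum of the projectors belonging to the $z_i$. Let $\bb$ be the direct sum of the unit eigenvectors, multiplied by $\sqrt{\lambda_i}$. Regard the complex space as a real space of twice the dimension. Add one coordinate on which all $P_j$ equal $1$ and $\bb$ vanishes, so that no group is empty. Finally, let the columns of $A_j$ be an orthonormal basis of $\ran(P_j)$.

Then $D=I$, $\br_*={\bf0}$, $\|\bb\|=1$ and $c\delta I\preceq AA^\T\preceq pI$. For $\delta=p/(c\kappa^2)$, the condition number is at most $\kappa$. Every residual (\ref{poly}) of degree at most $k+1$ has norm at least $M$. Part 2 of Lemma~\ref{lem:poly} completes the proof.
\end{proof}

The lower bound holds for every method with residuals of the form (\ref{poly}), including GMRES with $B$ as a left preconditioner. Appending a zero row to $A$ and a nonzero entry to $\bb$ makes the example inconsistent. For comparison, diagonal scaling $B=D^{-1}A^\T$ needs $O(\kappa\log(1/\varepsilon))$ iterations by the Chebyshev bound.

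\section{Sweeps with the exponent of NR-SSOR}\label{sec:class}

\subsection{The cycle on a space of words}

To read a sweep off from its cycles, we use one particular system of nonorthogonal projectors. A \emph{word} is a finite string over $\{1,\dots,p\}$ with no two equal neighbours. The empty word $\emptyset$ is included. Let $\mathcal Y$ be the space of real functions on words, and define $\Pi_j$ on $\mathcal Y$ by
\begin{align*}
(\Pi_j\mu)(\emptyset)&=(\Pi_j\mu)(j)=\mu(\emptyset),\\
(\Pi_j\mu)(j\sigma)&=\mu(j\sigma)+\mu(\sigma)&&\text{if $j\sigma$ is a word and }\sigma\ne\emptyset,\\
(\Pi_j\mu)(\sigma)&=0&&\text{if $\sigma$ starts with a letter other than $j$}.
\end{align*}
Then $\Pi_j^2=\Pi_j$. Put $q_t=1-\omega_t$, and consider
\begin{equation}\label{mu}
\mu_t=q_t\mu_{t-1}+\omega_t\Pi_{j_t}\mu_{t-1},\qquad \mu_t(\emptyset)=1,\qquad \mu_N=\mu_0 .
\end{equation}

Restrict these functions to the words of lengths $1,\dots,l$. When $\mu(\emptyset)=1$, we can write $\Pi_j\mu=(I-Q_j)\mu+\ff_j$. Here $Q_j$ is idempotent, $\ff_j$ is the indicator of the word $j$, and $Q_j\ff_j=\ff_j$. Thus (\ref{mu}) is the recurrence (\ref{cycle}).

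If the words are ordered by length, then $I-\omega_tQ_{j_t}$ is triangular. Its diagonal entry is $1$ at words of length at least two that start with $j_t$, and $q_t$ at all other words. Since $p\ge2$, the product $T$ has spectral radius less than $1$. Hence (\ref{mu}) has a unique solution for every $l$, and so a unique solution in $\mathcal Y$.

Call a sweep \emph{primitive} if it is not a repetition of a shorter one. The following lemma is proved in Appendix~\ref{app:ind}.

\begin{lemma}\label{lem:ind}
Let $p\ge3$. Let $w$ and $w'$ be primitive sweeps of length $N$ in reduced form that are not rotations of each other. Assume that their parameters are all equal to $1$ or all different from $1$. Then the $2N$ functions $\mu_1,\dots,\mu_N,\mu_1',\dots,\mu_N'$ given by {\rm(\ref{mu})} are linearly independent.
\end{lemma}

\subsection{Classification}

\begin{theorem}\label{thm:class}
Let $w$ be a sweep on $p\ge2$ groups.
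\begin{enumerate}
\item If $p=2$ or $w$ is cyclically symmetric, then $\gamma(w)=1$.
\item Let $p\ge3$, and let the parameters of $w$ be all equal to $1$ or all different from $1$. If $w$ is not cyclically symmetric, then $\gamma(w)>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\gamma(w)=1$ if and only if $\chi_w$ is real for every configuration.

If $w$ is cyclically symmetric, then $\chi_{\tilde w}=\chi_w$, so $\chi_w$ is real by (\ref{rev}). Two orthogonal projectors are simultaneously unitarily similar to real matrices \cite{Ha}. Hence, for $p=2$, the spectrum of $S$ is closed under conjugation. The eigenvalue $\Lambda$ in Lemma~\ref{lem:eig} is then real, and so is $\chi_w$. This proves part 1.

For part 2, suppose that $\gamma(w)=1$. We may replace $w$ by one primitive period of its reduced form. This preserves the angle and the hypothesis on the parameters, and $\tilde w$ is not a rotation of $w$. A tilde will mark quantities belonging to $\tilde w$.

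By (\ref{rev}), every configuration satisfies $\sum_j\ff_j^*(\bz_j-\tilde\bz_j)=0$. For fixed $Q_j$, the map $(\ff_j)\mapsto(\bz_j-\tilde\bz_j)$ is a complex linear operator on $\bigoplus_j\ran(Q_j)$. Its quadratic form vanishes, so by polarization
\begin{equation}\label{flux}
\bz_j=\tilde\bz_j\qquad(j=1,\dots,p).
\end{equation}

We extend (\ref{flux}) to arbitrary idempotents $Q_j$ and vectors $\ff_j\in\ran(Q_j)$ for which $I-T$ and $I-\tilde T$ are nonsingular. Write $Q_j=G_jQ_j^0G_j^{-1}$ and $\ff_j=G_j\ff_j^0$, where $Q_j^0$ is an orthogonal projector and $\ff_j^0\in\ran(Q_j^0)$. Now let the $G_j$ vary. By Cramer's rule, $\det(I-T)\bz_j$ and $\det(I-\tilde T)\tilde\bz_j$ extend to holomorphic functions on $GL_d(\C)^p$. Consider
\[
\det(I-\tilde T)\,\big[\det(I-T)\bz_j\big]-\det(I-T)\,\big[\det(I-\tilde T)\tilde\bz_j\big].
\]
If all $G_j$ are unitary, this function vanishes: either (\ref{flux}) applies, or the $Q_j$ have a common null vector and both determinants are zero. A holomorphic function on $GL_d(\C)^p$ that vanishes on $U(d)^p$ is identically zero. This gives the extension.

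Apply it to the idempotents on words of lengths $1,\dots,l$, for every $l$. We obtain
\[
\sum_{t:\,j_t=1}(\mu_t-\mu_{t-1})=\sum_{t:\,\tilde\jmath_t=1}(\tilde\mu_t-\tilde\mu_{t-1})\qquad\text{in }\mathcal Y ,
\]
as both sides also vanish at $\emptyset$. Since $w$ is reduced, $j_{t+1}\ne j_t$. So each $\mu_t$ with $j_t=1$ has coefficient $1$ in this relation. This contradicts Lemma~\ref{lem:ind}.
\end{proof}

For example, let $p\ge3$, and run the forward pass with parameter $\omega\ne1$ and the backward pass with parameter $\omega'\ne1$. A reflection of the reduced form must fix the only visit to group $1$. It therefore exchanges the two visits to group $2$. Thus $\gamma=1$ if and only if $\omega'=\omega$, for any fixed number of inner iterations.

The hypothesis on the parameters cannot be omitted. Consider
\[
w=\big((1,1),(2,\omega),(1,\omega''),(2,\omega'),(1,1),(3,1)\big),\qquad\omega\ne\omega' .
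\]
This sweep is not cyclically symmetric. However, with $R=I-P_1$, the product $Y$ of its first five factors is a real linear combination of $R$, $RP_2R$ and $(RP_2R)^2$, and is Hermitian. So $T=(I-P_3)Y$ and $T^*=Y(I-P_3)$ have the same eigenvalues. As in the case $p=2$, it follows that $\gamma(w)=1$.

\section{Comparison with shorter sweeps}\label{sec:short}

The reduced form of one NR-SSOR iteration has $2p-2$ steps. We show that this number cannot be lowered without raising the exponent, and we find the exact loss for unit parameters. The angle $\pi/2-\pi/s$ below also occurs in the known descriptions of numerical ranges of products of projections and of Bargmann invariants \cite{SNWKJ,Xu}.

\begin{theorem}\label{thm:short}
Every sweep with $\gamma(w)=1$ has $N\ge2p-2$ steps. If $p\le N\le2p-2$ and $s=2p-N$, then the smallest exponent among sweeps of $N$ steps with all parameters equal to $1$ is $2s/(s+2)$.
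\end{theorem}

\begin{proof}
In a sweep of $N$ steps, at least $2p-N$ groups occur only once. Any sequence $u$ that vanishes outside these positions is admissible. If $N<2p-2$, we can place the sides of a nondegenerate triangle in $\C$ at three such positions. Then $\im F\ne0$, so $\gamma>1$ by Lemma~\ref{lem:angle}.

Now let all parameters be $1$. For a closed sequence of $s$ steps, write $\bh_t=\sum_{l=0}^{s-1}\bv_le^{2\pi ilt/s}$. Then
\[
\re F=2s\sum_l\|\bv_l\|^2\sin^2\frac{\pi l}{s},\qquad
\im F=s\sum_l\|\bv_l\|^2\sin\frac{2\pi l}{s}.
\]
Hence
\begin{equation}\label{iso}
|\im F|\le\cot(\pi/s)\re F,
\end{equation}
with equality for a regular $s$-gon. Placing such a polygon at $s$ of the positions above shows that $\theta\ge\pi/2-\pi/s$. That is, $\gamma\ge2s/(s+2)$.

For equality, let $h=p-s$, and take the order
\[
h,\dots,1,\ p,\ 1,\dots,h,\quad h+1,\dots,p-1,
\]
which has $N$ steps. The product $Y$ of its first $2h+1$ factors is Hermitian, with $0\preceq Y\preceq I$. Let $\bv$ be the sum of the first $2h+1$ steps, and let $F_1$ be the form $F$ on these steps. For the steps of any vector $\bx$, the identities in Lemma~\ref{lem:energy} give
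\[
F_1=\bx^*(I-Y)\bx\ge\|(I-Y)\bx\|^2=\|\bv\|^2 .
\]
Scale the $\ff_j$ to zero in Lemma~\ref{lem:eig} and normalize the steps. In the limit, $F_1-\|\bv\|^2$ is real and nonnegative for every cycle as well. Since
\[
F(u)=F(\bv,\bu_{2h+2},\dots,\bu_N)+\big(F_1-\|\bv\|^2\big)
\]
and the sequence on the right is closed with $s$ steps, $F(u)$ satisfies (\ref{iso}). Thus $\theta\le\pi/2-\pi/s$.
\end{proof}

In particular, with unit parameters and $p\ge3$, saving a single step from $2p-2$ already raises the best exponent from $1$ to $6/5$.

\section{Concluding remarks}\label{sec:end}

We determined the worst-case order of the iteration count of right preconditioned GMRES and RRGMRES for every fixed NR-SOR sweep over groups of orthogonal columns. For at least three groups, and parameters that are all equal to $1$ or all different from $1$, the exponent of NR-SSOR is attained exactly by the cyclically symmetric sweeps. In this sense the symmetry used in \cite{SH} is necessary for speed, although it is not necessary for convergence.

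These are worst-case results in exact arithmetic, with constants that depend on the sweep. An asymmetric sweep may still be faster on a given matrix. For sweeps that mix the parameter $1$ with other values, Theorem~\ref{thm:rate} gives the exponent, but we have no combinatorial description of those with $\gamma=1$.

\appendix

\section{Polynomial approximation near a corner}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $g_K$ denote the Green function of the complement of $K$ with pole at infinity; see \cite{Ra}. Write $z=-re^{i\phi}$, and put $\phi_0=\pi-\theta$, so that $\alpha\phi_0=\pi/2$. The function
\[
H_M(z)=r^\alpha\cos\alpha\phi+Mr^{\alpha+\beta}\cos(\alpha+\beta)\phi
\]
is harmonic for $|\phi|<\pi$. Note that $\cos(\alpha+\beta)\phi_0=-\sin\beta\phi_0<0$.

\emph{Part 1.} On $K_0$ we have $|\phi|\ge\phi_0-Lr^\beta$. Hence the closure of
\[
G=\{0<r<r_0,\ |\phi|<\phi_0-2Lr^\beta\}
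\]
meets $K_0$ only at $0$. Take $M=4L/\sin\beta\phi_0$ and $r_0$ small. On the two sides of $G$ we have $\cos\alpha\phi\le2Lr^\beta$ and $\cos(\alpha+\beta)\phi\le-\frac12\sin\beta\phi_0$, so $H_M\le0$ there. On the closing arc, $g_{K_0}$ has a positive minimum. The maximum principle gives $g_{K_0}\ge a_1H_M$ in $G$ for some $a_1>0$. Thus $g_{K_0}(-r)\ge a_1r^\alpha$ for $r<r_0$.

The function $g_{K_\delta}\ge g_{K_0}$ is positive and harmonic in $|z|<\delta$. By Harnack's inequality,
\[
g:=g_{K_\delta}(0)\ge\tfrac13g_{K_0}(-\delta/2)\ge a\delta^\alpha .
\]
Let $\Phi$ be the exterior conformal map of $K_\delta$, normalized by $\Phi'(\infty)>0$. Let $\Phi_k$ be the $k$th Faber polynomial, which is real by symmetry. For a Jordan domain whose boundary has total rotation $V$, the Faber polynomials are bounded by $V/\pi$ on the domain \cite[Chapter I, \S6]{Ga}. Here the boundary consists of two segments and two convex arcs, each arc turning by at most $\pi/2$. So $V\le5\pi$, and $|\Phi_k|\le5$ on $K_\delta$.

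The function $\Phi_k-\Phi^k$ is analytic outside $K_\delta$ and vanishes at infinity. Hence it is bounded by $6$, and $|\Phi_k(0)|\ge e^{kg}-6$. Take $\varphi=\Phi_k/\Phi_k(0)$ if $e^{kg}\ge12$, and $\varphi=1$ otherwise.

\emph{Part 2.} By the Bernstein--Walsh inequality,
\[
1=|\varphi(0)|\le\exp\big(kg_{\Omega_\rho}(-\delta)\big)\max_{\delta+\Omega_\rho}|\varphi| .
\]
So it suffices to show that $g_{\Omega_\rho}(-\delta)\le a'\delta^\alpha$. If $\theta=0$, then $\Omega_\rho=[0,\rho]$, and this Green function equals $2\operatorname{arcsinh}\sqrt{\delta/\rho}$.

Let $\theta>0$. For small $r_0$, the set $\{r\le r_0\}\setminus\Omega_\rho$ lies in the region $|\phi|\le\phi_0+Lr<\pi$. Take $\beta=1/2$. Then $H_{-1}>0$ in this region for $0<r\le r_0$, if $r_0$ is small enough. Indeed, away from $|\phi|=\phi_0$ its first term dominates. Near $|\phi|=\phi_0$, its first term is at least $-Lr^{\alpha+1}$, while its second is at least a positive multiple of $r^{\alpha+1/2}$.

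Consequently $g_{\Omega_\rho}\le a'H_{-1}$ on the boundary of $\{r<r_0\}\setminus\Omega_\rho$ for some $a'$. By the maximum principle, the same holds inside. Evaluating at $-\delta$ gives the claim.
\end{proof}

\section{Linear independence of the cycles}\label{app:ind}

The dimension count below was suggested by the use of ranks of ideals to distinguish words in free group algebras \cite{EPS}. No result from that theory is needed.

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
Index the steps of both sweeps by one set $\mathcal T$, the disjoint union of two circles of length $N$. The indices $t\pm1$ are taken on the circle of $t$, and we drop the primes. Call $(j_t,\omega_t)$ the \emph{label} of $t$. The sweeps are primitive and are not rotations of each other. Hence the sequence of labels at $t,t-1,t-2,\dots$ determines $t$.

If all parameters equal $1$, then the indicator of the finite prefixes of $j_tj_{t-1}j_{t-2}\cdots$ solves (\ref{mu}), and so equals $\mu_t$. Long prefixes are distinct for distinct $t$, which proves independence.

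Assume from now on that $q_t\ne0$ for all $t$. Define $\Psi:\R^{\mathcal T}\to\mathcal Y$ by $\Psi\be_t=\mu_t$. Let $\mathcal K$ be its kernel and $\mathcal H$ its range. We must show that $\mathcal K=\{{\bf0}\}$.

\emph{Step 1: coordinate projectors that preserve $\mathcal K$.} Let
\[
\mathcal D_j={\rm span}\{\be_{t-1},\be_t:j_t=j\},
\]
and let $\Delta_j$ be the orthogonal projector onto $\mathcal D_j$. Since $j_t\ne j_{t+1}$, each $\be_t$ lies in exactly two of these spaces. Thus $\sum_j\Delta_j=2I$.

For $j_t=j$, equation (\ref{mu}) gives
\[
\mu_t-q_t\mu_{t-1}\in\ran(\Pi_j),\qquad \mu_t-\mu_{t-1}\in\nul(\Pi_j).
\]
Let $\mathcal H_j$ and $\mathcal U_j$ be the spans of the functions of the first and second kind, respectively. Since $q_t\ne1$, we have $\Psi\mathcal D_j=\mathcal H_j+\mathcal U_j$. Since $|q_t|<1$, the vectors $\be_t-q_t\be_{t-1}$ form a basis of $\R^{\mathcal T}$, and so $\mathcal H=\sum_j\mathcal H_j$.

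Let $\rho_j$ be restriction to the words that start with $j$. It is injective on $\ran(\Pi_j)$, and zero on $\ran(\Pi_i)$ for $i\ne j$. Hence the sum of the $\mathcal H_j$ is direct, and $\dim\rho_j\mathcal H=\dim\mathcal H_j$. The map $\rho_j$ is also injective on $\nul(\Pi_j)$. Indeed, $\Pi_j\mu=0$ implies $\mu(\emptyset)=0$, and $\mu(\sigma)=-\mu(j\sigma)$ for every nonempty $\sigma$ not starting with $j$. As $\mathcal U_j\subset\mathcal H$, it follows that $\dim\mathcal U_j\le\dim\mathcal H_j$. Therefore
\begin{equation}\label{count}
\sum_j\dim(\mathcal K\cap\mathcal D_j)\ge\sum_j\big(\dim\mathcal D_j-2\dim\mathcal H_j\big)
=2|\mathcal T|-2\dim\mathcal H=2\dim\mathcal K .
\end{equation}

The orthogonal compression of $\Delta_j$ to $\mathcal K$ has eigenvalues in $[0,1]$, and the eigenvalue $1$ has multiplicity $\dim(\mathcal K\cap\mathcal D_j)$. The traces of these compressions add up to $2\dim\mathcal K$. By (\ref{count}), all their eigenvalues are $0$ or $1$. Thus $\mathcal K$ is the sum of its intersections with $\mathcal D_j$ and $\mathcal D_j^\perp$, and $\Delta_j\mathcal K\subset\mathcal K$.

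\emph{Step 2: further maps that preserve $\mathcal K$.} Let $\mathfrak A$ be the algebra of all linear maps of $\R^{\mathcal T}$ that preserve $\mathcal K$. Define $\hat\Pi_j$ to be zero on $\mathcal D_j^\perp$, and put
\begin{equation}\label{block}
\hat\Pi_j\be_{t-1}=\hat\Pi_j\be_t=\frac{\be_t-q_t\be_{t-1}}{\omega_t}\qquad(j_t=j).
\end{equation}
By (\ref{mu}) and $\Pi_j^2=\Pi_j$, we have $\Psi\hat\Pi_j=\Pi_j\Psi\Delta_j$. Hence $\hat\Pi_j\in\mathfrak A$.

\emph{Step 3: separating the labels.} The coordinate projectors in $\mathfrak A$ are closed under products and complements. The minimal nonzero ones partition $\mathcal T$ into classes. Let $\mathcal O$ be a class, with projector $\Delta$. Since all $\Delta_j$ lie in $\mathfrak A$, the unordered pair $\{j_s,j_{s+1}\}$ is the same for all $s\in\mathcal O$. Call it $\{i,j\}$.

Each $s\in\mathcal O$ lies in exactly one pair $\{t-1,t\}$ with $j_t=j$. By (\ref{block}), the matrix $\Delta\hat\Pi_j\Delta$ is block diagonal on $\mathcal O$, with three kinds of blocks:
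\begin{itemize}
\item an idempotent $2\times2$ block, if both $t-1$ and $t$ lie in $\mathcal O$;
\item the scalar $1/\omega_t>1/2$, if only $t$ does;
\item the scalar $1-1/\omega_t<1/2$, if only $t-1$ does.
\end{itemize}
As $\omega_t\ne1$, these scalars differ from $0$ and $1$. The spectral projector belonging to any one of them is therefore a coordinate projector. It is a polynomial in $\Delta\hat\Pi_j\Delta$, so it lies in $\mathfrak A$. By minimality of $\mathcal O$, either all blocks are $2\times2$, or all blocks are the same scalar. In the second case they are all of the same kind, so $j_s$ is constant on $\mathcal O$. The same alternative holds with $i$ in place of $j$.

Suppose that the blocks for $j$ are $2\times2$. Then $\mathcal O$ contains two adjacent indices, so $j_s$ is not constant on $\mathcal O$. Hence the blocks for $i$ are also $2\times2$. But then $\mathcal O$ is closed under $s\mapsto s\pm1$, and contains a whole circle that uses only the groups $i$ and $j$. This contradicts $p\ge3$.

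Thus all blocks are scalar, for both groups, and $j_s$ is constant on $\mathcal O$. The scalar belonging to the group $j_s$ is $1/\omega_s$. So the whole label is constant on each class.

\emph{Step 4: separating the indices.} Let a class with projector $\Delta$ have the label $(j,\omega)$. By (\ref{block}), the map $(\Delta-\omega\hat\Pi_j\Delta)/(1-\omega)\in\mathfrak A$ sends $\be_s$ to $\be_{s-1}$ for $s$ in the class, and sends the other basis vectors to zero. Summing over the classes shows that the shift $Z:\be_s\mapsto\be_{s-1}$ lies in $\mathfrak A$. So does $Z^{-1}=Z^{N-1}$.

Hence every $Z^{-l}\Delta Z^l$ is a coordinate projector in $\mathfrak A$. If $s$ and $s'$ lie in one class, then so do $s-l$ and $s'-l$ for every $l\ge0$. Their sequences of labels agree, so $s=s'$. All classes are therefore singletons, and $\mathcal K$ is spanned by those $\be_t$ that it contains. It contains none, because $\mu_t(\emptyset)=1$.
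\end{proof}

\end{document}
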